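\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem,microtype,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Tight Bicriteria Approximation of Actuator Placement\\ under Random Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The dedicated actuators of a structured linear system fail
independently, and we seek a cheapest placement that loses structural
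controllability with probability at most $\delta\le1/2$. We determine
the best approximation ratio for the cost when a constant factor of
slack in $\delta$ is allowed. If every failure probability is at
least $p>0$, this ratio is
\[
 \rho(p)=\frac{\ln(1/p)}{1-p}.
\]
For fixed $\varepsilon>0$, a randomized algorithm, polynomial in the
input size and $1/\delta$, pays at most $(1+\varepsilon)\rho(p)$ times
the optimum. Its placement fails with probability at most
$2(1+\varepsilon)\delta$ on any state digraph, and at most
$(1+\varepsilon)\delta$ on a strongly connected or bidirectional one.
Every smaller constant ratio is NP-hard, whatever constant slack is
allowed. For unit costs, the same slack permits an absolute constant
ratio for arbitrary failure probabilities, in time polynomial in the
input size and $1/\delta$. Both algorithms rest on a convexity
theorem: the probability that the surviving elements span a matroid is
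log-concave in the logarithms of the failure probabilities. They apply
to every matroid. For minimum-cost all-terminal reliable network
design we obtain ratio $(1+\varepsilon)\rho(p)$ and slack
$1+\varepsilon$ in randomized polynomial time, even when $\delta$ is
exponentially small.
\end{abstract}

\section{Introduction}
A dynamical network is steered through its actuated states, and the
hardware at those states can break. Structural
controllability~\cite{Lin} decides from the coupling pattern alone
whether the working inputs suffice, and a smallest placement for a
failure-free system can be found in polynomial time~\cite{PKA}.
Wang and Dong~\cite{WD} study placements that withstand any $k$
actuator losses, each location being either safe or vulnerable.
Here every location has its own failure probability, and the designer
prescribes a bound $\delta$ on the probability of losing control.
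Reliability requirements are usually stated in this form, and the
worst-case model is a special case of it.

The decomposition in~\cite{WD} says that the surviving inputs must
span two matroids, one for the matching condition and one for
accessibility (Proposition~\ref{prop:control}). The underlying task is
therefore to buy a cheapest set of unreliable elements that spans a
matroid with prescribed probability. For graphic matroids this is the
classical problem of network design under an all-terminal reliability
constraint~\cite{JHC}.

The difficulty lies in the probabilistic constraint. A worst-case
requirement is a list of covering inequalities, one for each
cocircuit. A reliability requirement aggregates exponentially many
overlapping failure patterns, and the designer chooses which of them
to leave unprotected. Evaluating it exactly is \#P-hard already for
graphs~\cite{PB}. We accordingly allow the returned placement to
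exceed $\delta$ by a constant factor, called the \emph{slack}, and
compare its cost with the optimum for $\delta$ itself.

Our starting point is that the constraint becomes convex after a
change of variables. If element $e$ fails with probability
$\exp(-y_e)$, then the spanning probability of any matroid is a
log-concave function of $y$ (Theorem~\ref{thm:concave}). The
consequences and the matching lower bound are listed in
Table~\ref{tab:results}.

\begin{enumerate}[leftmargin=*]
\item For arbitrary costs and failure probabilities at least $p$, we
solve the convex relaxation from samples and round it so that the law
of the survivors is unchanged. The cost grows by a factor of at most
$\rho(p)=\ln(1/p)/(1-p)$ in expectation
(Theorem~\ref{thm:weighted}). This factor does not depend on the
network or on $\delta$. It is about $1.39$, $2.56$ and $4.65$ for
$p=0.5$, $0.1$ and $0.01$.

\item For each rational $p\in(0,1)$, no constant ratio below $\rho(p)$
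is achievable in randomized polynomial time unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. This holds on strongly connected
graphs and for every constant slack (Theorem~\ref{thm:hard}).

\item For unit costs the dependence on $p$ disappears. A second
rounding method uses $(1+\varepsilon)\OPT+O_\varepsilon(d+s)$
actuators, where $d$ is the matching deficiency and $s$ is the number
of source components (Theorem~\ref{thm:unit}). Since $d,s\le\OPT$,
this is a constant ratio for arbitrary failure probabilities,
including zero.
\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{Results for feasible instances with $\delta\le1/2$ and fixed
$\varepsilon>0$. The algorithms are randomized, and $\ell$ is the
encoding length of the numerical data. We have $h=2$ for general state
digraphs, and $h=1$ for strongly connected or bidirectional ones.}
\label{tab:results}
\begin{tabular}{@{}llll@{}}
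\toprule
Model & Cost ratio & Slack & Time\\
\midrule
Weighted placement, $p_e\ge p$ & $(1+\varepsilon)\rho(p)$ &
 $(1+\varepsilon)h$ & $\poly(n,\ell,1/\delta)$\\
Weighted placement, $p_e=p$ & $(1-\varepsilon)\rho(p)$ &
 any constant & NP-hard\\
Unit-cost placement, any $p_e$ & $O(1)$ &
 $(1+\varepsilon)h$ & $\poly(n,\ell,1/\delta)$\\
Weighted network design, $p_e\ge p$ & $(1+\varepsilon)\rho(p)$ &
 $1+\varepsilon$ & $\poly(n,\ell)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
For worst-case failures, Wang and Dong~\cite{WD} give a
$3/2$-approximation for one failure and unit costs, and exact
algorithms parameterized by $d+k$. Fault-tolerant matroid bases are
studied by Bentert et al.~\cite{BFGL} and by Kundu, Nandi, and
Saurabh~\cite{KNS}. Adjiashvili, Stiller, and Zenklusen~\cite{ASZ}
obtain a logarithmic ratio when every scenario in an explicit list
must be survived. Nacher and Akutsu~\cite{NA} treat random link
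failures in a model of control based on dominating sets.

In reliability theory, concavity of the log-reliability is a standard
tool for series systems of parallel components~\cite{BP}; this is the
partition-matroid case of Theorem~\ref{thm:concave}. Design of general
reliable networks has been approached by branch and bound~\cite{JHC}
and by heuristics, and we know of no earlier constant ratio for it at
fixed $p$. Karger~\cite{Karger} gives an approximation scheme for
evaluating the unreliability of a given graph. Exponential coordinates
for reliability go back at least to Lomonosov~\cite{Lom}.

We derive the convexity theorem from the work of Br\"and\'en and
Huh~\cite{BH} on Lorentzian polynomials, which extends the
log-concavity of basis generating polynomials due to Anari, Oveis
Gharan, and Vinzant~\cite{AOV}. Thresholds governed by the Poisson
distribution are known for coverage problems~\cite{Feige,BFF}, and our
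lower bound uses Feige's device of iterating a partial cover. The
unit-cost rounding follows the digit-by-digit scheme of discrepancy
theory~\cite{LSV}. Its counting argument is related to Quanrud's
sparsification of matroid quotients~\cite{Quanrud}.

Section~\ref{sec:model} sets up the model, and
Section~\ref{sec:convex} develops the relaxation.
Sections~\ref{sec:weighted} and~\ref{sec:hard} prove the upper and
lower bounds for arbitrary costs. Section~\ref{sec:unit} handles unit
costs, and Section~\ref{sec:conclusion} records what remains open.

\section{System model and matroid formulation}\label{sec:model}
\subsection{Linear dynamics and random failures}
Let $E=\{1,\ldots,n\}$ index the states of a linear time-invariant
system whose state matrix has pattern
$\bar A\in\{0,\star\}^{n\times n}$. The $\star$ entries are independent
free parameters. The state graph has an arc $j\to i$ when
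$\bar A_{ij}=\star$, and loops are permitted. A set $Y\subseteq E$
\emph{controls} the system if one dedicated input at each state of $Y$
makes almost every realization controllable.

\begin{lemma}[Structural controllability criterion~\cite{Lin,PKA}]
\label{lem:lin}
A set $Y$ controls the system if and only if every state is reachable
from $Y$ and the states of $E\setminus Y$ can be assigned pairwise
distinct in-neighbors.
\end{lemma}

An actuator at $e$ has rational cost $w_e\ge0$ and fails with rational
probability $p_e\in[0,1)$, independently of all others. As
in~\cite{WD}, a state carries at most one actuator and the couplings
do not fail. For a placement $P\subseteq E$, let $\widetilde P$ be its
random set of survivors. The \emph{unreliability} of $P$ is the
probability that $\widetilde P$ does not control the system.

\subsection{The matching and accessibility matroids}
The sets of states that can be assigned distinct in-neighbors are the
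independent sets of a transversal matroid. Its dual is the \emph{dual
matching matroid}, whose rank $d$ is the matching deficiency. The
\emph{accessibility matroid} is the direct sum of a rank-one uniform
matroid on each of the $s$ source strongly connected components, with
all remaining states as loops. The first assertion below is the case
$k=0$ of \cite[Proposition~2.2]{WD}.

\begin{proposition}\label{prop:control}
A set controls the system if and only if it spans both of these
matroids. If $d=0$, or if every weak component of the state graph is
strongly connected, the controlling sets are the spanning sets of a
single matroid of rank at most $d+s$.
\end{proposition}
\begin{proof}
A set spans a dual matroid exactly when its complement is independent
in the primal. It reaches every state exactly when it meets every
source component. Lemma~\ref{lem:lin} gives the first assertion, and
the case $d=0$ follows.

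In the remaining case the criterion separates over the components, and
accessibility asks only for a nonempty set in each. On a component of
positive deficiency this is implied by the matching condition, so we
use its dual matching matroid. On a component of deficiency zero the
matching condition is vacuous, so we use a rank-one uniform matroid.
The direct sum is the required matroid.
\end{proof}

Independence in these matroids can be tested by bipartite matching.
The control problem is thus an instance of the following one.

\begin{problem}[Reliable spanning]\label{prob:main}
We are given $h\in\{1,2\}$ matroids $M_1,\ldots,M_h$ on $E$ by
independence oracles, costs $w_e$, failure probabilities $p_e$, and a
rational $\delta\in(0,1/2]$. Minimize $w(P)$ subject to
\[
 U(P):=\Pr[\widetilde P\text{ fails to span some }M_j]\le\delta .
\]
\end{problem}

The instance is \emph{feasible} if $U(E)\le\delta$, and $\OPT$ then
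denotes its optimum. We discard matroids of rank zero, write $r_j\ge1$
for the rank of $M_j$, and put $r=\sum_jr_j$. The total encoding
length of the numbers is $\ell$. If $U_j(P)$ is the probability that
$\widetilde P$ fails to span $M_j$, then
\begin{equation}\label{eq:union}
 \max_jU_j(P)\le U(P)\le\sum_jU_j(P).
\end{equation}

\paragraph{A running example.}
Take three states and the arcs $1\to2$, $2\to1$ and $2\to3$. States 1
and 3 compete for the same in-neighbor, so one of them needs an input.
The source component $\{1,2\}$ needs one as well. The minimal
controlling sets are $\{1\}$ and $\{2,3\}$. Their sizes differ, so no
single matroid describes this system.

\paragraph{Relation to worst-case failures.}
Given a vulnerable set $V$ and a budget $k$, put $p=1/(4n^{k+1})$ and
$\delta=p^k/4$. Let $p_e=p$ on $V$ and $p_e=0$ elsewhere. A placement
that survives every loss of at most $k$ vulnerable actuators has
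$U(P)\le(np)^{k+1}=\delta$. Any other placement has
$U(P)\ge p^k=4\delta$. Problem~\ref{prob:main} therefore contains the
mixed model of~\cite{WD}, even with slack 3.

\paragraph{Matroid notation.}
We write $\cl$ for closure. A hyperplane is a maximal nonspanning set,
and a cocircuit is the complement of a hyperplane. For a vector $y$
and a set $Q$ we put $y(Q)=\sum_{e\in Q}y_e$.

\section{A convex relaxation}\label{sec:convex}
Fix a matroid $M$ on $E$. For $y\in\mathbb R_{\ge0}^E$, let the random
set $W_y$ contain each $e$ independently with probability
$1-\exp(-y_e)$, and define
\[
 u(y)=\Pr[W_y\text{ does not span }M].
\]

\subsection{Log-concavity of the spanning probability}
Let $J$ be a nonempty set of nonnegative integer vectors with a common
coordinate sum. It is \emph{M-convex} if, whenever $\alpha,\beta\in J$
and $\alpha_i>\beta_i$, there is an index $j$ with $\alpha_j<\beta_j$
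and $\alpha-\one_i+\one_j\in J$.

\begin{lemma}[Br\"and\'en and Huh {\cite[Theorems~2.30 and~3.10]{BH}}]
\label{lem:BH}
If $J$ is M-convex, the polynomial
$\sum_{\alpha\in J}\prod_iv_i^{\alpha_i}/\alpha_i!$ is log-concave on
the positive orthant.
\end{lemma}

\begin{theorem}[Log-concavity of reliability]\label{thm:concave}
For every matroid, $1-u(y)$ is log-concave on $\mathbb R_{\ge0}^E$.
\end{theorem}
\begin{proof}
Add a loop $0$ to $M$. For an integer $N$ at least the rank, let $J_N$
consist of the nonnegative integer vectors on $E\cup\{0\}$ that have
sum $N$ and spanning support. We check that $J_N$ is M-convex. Let
$\alpha,\beta\in J_N$ with $\alpha_i>\beta_i$. If $\alpha-\one_i$
still has spanning support, any $j$ with $\alpha_j<\beta_j$ will do,
and one exists because the sums agree. Otherwise $\alpha_i=1$,
$\beta_i=0$, and the support of $\alpha-\one_i$ spans a hyperplane.
The support of $\beta$ has an element $j$ outside that hyperplane.
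Then $j\ne i$ and $\alpha_j=0<\beta_j$, and $\alpha-\one_i+\one_j$ has
spanning support.

For $y>0$ with $y(E)<N$, put $v_e=y_e/N$ and $v_0=1-y(E)/N$. Draw $N$
elements independently from the distribution $v$. They span $M$ with
probability
\[
 R_N(y)=N!\sum_{\alpha\in J_N}\prod_i\frac{v_i^{\alpha_i}}{\alpha_i!}.
\]
Since $v$ is an affine function of $y$, Lemma~\ref{lem:BH} shows that
$R_N$ is log-concave on this domain.

The draws avoid a given $Q\subseteq E$ with probability
$(1-y(Q)/N)^N$, which tends to
$\exp(-y(Q))=\Pr[W_y\cap Q=\varnothing]$. By inclusion--exclusion,
avoidance probabilities determine the law of a random subset of $E$.
Hence $R_N(y)\to1-u(y)$. The inequality
$R_N((1-\tau)y+\tau y')\ge R_N(y)^{1-\tau}R_N(y')^\tau$, for
$0<\tau<1$, passes to the limit. Continuity extends it to the closed
orthant.
\end{proof}

The theorem does not extend to two matroids. In the running example,
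$W_y$ fails to control the system with probability
$\exp(-y_1)\bigl(1-(1-\exp(-y_2))(1-\exp(-y_3))\bigr)$. At both
$(1+t^2,0,0)$ and $(1,t,t)$ this is $\exp(-1)(1-t^2+O(t^3))$, while at
their midpoint it is $\exp(-1)(1-\frac34t^2+O(t^3))$. Its sublevel
sets are therefore not all convex. We impose one constraint for each
matroid and use~\eqref{eq:union}. This is the source of the factor $h$
in the slack.

\subsection{Repair sets and derivatives}
The \emph{repair set} of $W\subseteq E$ is
\[
 D(W)=\{e: W\text{ does not span }M\text{, and }W\cup\{e\}\text{ does}\}.
\]
It is a cocircuit if $\cl(W)$ is a hyperplane, and is empty otherwise.

\begin{lemma}\label{lem:derivative}
For all $y\ge0$ and $e\in E$,
\begin{equation}\label{eq:derivative}
 -\frac{\partial u}{\partial y_e}(y)=\Pr[e\in D(W_y)]
 =u(y)-\Pr[W_y\cup\{e\}\text{ does not span }M].
\end{equation}
If $y,y'\ge0$, $\tau$ is uniform on $[0,1]$, and
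$D=D(W_{(1-\tau)y+\tau y'})$, then
\begin{equation}\label{eq:compare}
 u(y')-u(y)=\Ex[\,y(D)-y'(D)\,].
\end{equation}
\end{lemma}
\begin{proof}
Let $u_0$ and $u_1$ be the probabilities that $W_y\setminus\{e\}$ and
$W_y\cup\{e\}$ do not span. Neither depends on $y_e$, and
$u=u_1+\exp(-y_e)(u_0-u_1)$. All three expressions
in~\eqref{eq:derivative} equal $\exp(-y_e)(u_0-u_1)$. Integrating
along the segment from $y$ to $y'$ gives~\eqref{eq:compare}.
\end{proof}

In particular, $u(y')\le u(y)$ whenever $y'(D)\ge y(D)$ for every
cocircuit $D$. Section~\ref{sec:unit} is built on this observation.

\subsection{Solving the relaxation from samples}
Suppose that every $p_e$ is positive. Put $\lambda_e=\ln(1/p_e)$ and
$\sigma=\max\{1,\max_e\lambda_e\}$, so that $\sigma=O(\ell)$. With
$u_j$ denoting the function $u$ of $M_j$, define
\[
 U_j(x)=u_j\bigl((\lambda_ex_e)_{e\in E}\bigr),\qquad x\in[0,1]^E.
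\]
Thus a fraction $x_e$ of an actuator fails with probability
$p_e^{x_e}$. On the indicator vector of $P$ this function equals
$U_j(P)$. By Theorem~\ref{thm:concave} and
Lemma~\ref{lem:derivative}, $1-U_j$ is log-concave and
\begin{equation}\label{eq:lipschitz}
 0\le-\frac{\partial U_j}{\partial x_e}(x)\le\sigma U_j(x).
\end{equation}

Fix $0<\eta\le1/100$ and put $\xi=\eta/(4n\sigma)$. An
\emph{estimate} of a nonspanning probability $q$ is \emph{accurate} if
its error is at most $\xi\max\{\delta,q\}$. By the Chernoff bound,
$O(\xi^{-2}\delta^{-1}\log(1/\beta))$ samples give an accurate
estimate with probability $1-\beta$. We always choose $\beta$ so that
all estimates in a run are accurate with probability at least $9/10$.
Real numbers are computed to polynomially many bits. The resulting
errors are exponentially small and fit within the margins below.

\begin{lemma}\label{lem:solve}
Let $0<\delta\le3/5$. Let $\mathcal K\ne\varnothing$ be obtained from
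$[0,1]^E$ by fixing some coordinates to $0$ or $1$ and imposing
$w\cdot x\le B$. There is a procedure using $\poly(n,\ell,1/\eta)$
estimates and further operations that behaves as follows when its
estimates are accurate. Any point it returns lies in $\mathcal K$ and
has $U_j(x)\le(1+10\eta)\delta$ for all $j$. It returns a point if
some $x^*\in\mathcal K$ has $U_j(x^*)\le\delta$ for all $j$.
\end{lemma}
\begin{proof}
Start at any $x\in\mathcal K$. The spanning probability at $x$ may be
too small to observe, so we take gradients at a larger point. Put
$T=\lceil n\sigma/\eta\rceil$ and $z^t=x+(t/T)(\one-x)$ for
$0\le t\le T$. For each $j$, find the first $t$ for which the estimate
of $U_j(z^t)$ is at most $(1+8\eta)\delta$. Give up if there is none;
this cannot happen if $x^*$ exists, since then $U_j(\one)\le\delta$.
Accuracy gives
\[
 U_j(z^t)\le\frac{1+8\eta}{1-\eta}\,\delta\le(1+10\eta)\delta.
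\]
If $t=0$ for every $j$, return $x$.

\paragraph{A separating direction.}
Otherwise fix $j$ with $t>0$ and put $z=z^t$. The point $z^{t-1}$ was
rejected, and $\|z-z^{t-1}\|_1\le\eta/\sigma$. By~\eqref{eq:lipschitz},
\[
 U_j(z)\ge\exp(-\eta)\,U_j(z^{t-1})
 \ge\exp(-\eta)\frac{1+8\eta}{1+\eta}\,\delta\ge(1+5\eta)\delta .
\]
Write $R=1-U_j$ and $a=\nabla R(z)$. Then $R(z)\ge1/3$ and
$0\le a_e\le1.1\sigma\delta$. We use in turn $z\ge x$, the concavity
of $\ln R$, and the inequality $\ln v\ge1-1/v$:
\[
 a\cdot(x^*-x)\ge a\cdot(x^*-z)\ge R(z)\ln\frac{R(x^*)}{R(z)}
 \ge R(z)\bigl(R(x^*)-R(z)\bigr)\ge\tfrac53\eta\delta .
\]
By~\eqref{eq:derivative}, $a_e$ is $\lambda_e$ times the difference of
two nonspanning probabilities, each at most $1.1\delta$. Estimating
them yields a vector $g$ with
$|g_e-a_e/\delta|\le2.2\sigma\xi=0.55\eta/n$. Consequently
\[
 g\cdot(x^*-x)\ge\eta,\qquad \|g\|_2^2\le4n\sigma^2 .
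\]

\paragraph{Progress.}
Replace $x$ by the Euclidean projection of $x+\eta g/(4n\sigma^2)$
onto $\mathcal K$, and repeat. The projection is a convex quadratic
program, and it does not increase the distance to $x^*$. Hence
$\|x-x^*\|_2^2$ drops by at least $\eta^2/(4n\sigma^2)$. It is
initially at most $n$, so at most $4n^2\sigma^2/\eta^2$ updates occur
if $x^*$ exists. We give up after twice that number.
\end{proof}

\section{Approximation for arbitrary costs}\label{sec:weighted}
A fractional actuator can be imitated exactly by a random purchase.
If $e$ is bought with probability
\begin{equation}\label{eq:pi}
 \pi_e=\frac{1-p_e^{x_e}}{1-p_e}\in[0,1],
\end{equation}
then it is present and working with probability $1-p_e^{x_e}$. Since
$1-p_e^{x_e}\le\lambda_ex_e$, we have $\pi_e\le\rho(p_e)x_e$. The
number $\rho(p)$ is the average of $1/v$ over $v\in[p,1]$, so $\rho$
is decreasing and at least one. To make the cost concentrate, we first
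guess the most expensive elements of an optimum.

\begin{algorithm}[Survival-preserving rounding]\label{alg:weighted}
Put $\eta=\varepsilon/100$ and $t=\lceil4/\eta^3\rceil$. Perform the
following steps for every nonempty $H\subseteq E$ with $|H|\le t$ and
every $B=(1+\eta)^iw(H)$ with $0\le i\le\lceil\log_{1+\eta}n\rceil$.
\begin{enumerate}[leftmargin=*]
\item Fix $x_e=1$ on $H$. If $|H|<t$, fix all other coordinates to
zero. If $|H|=t$, fix to zero those outside $H$ with
$w_e>\min_{f\in H}w_f$.
\item Apply Lemma~\ref{lem:solve} with budget $B$. If it returns $x$,
draw $\lceil12/\eta\rceil$ placements, each containing every $e$
independently with probability~\eqref{eq:pi}.
\item Accept a drawn placement $P$ if the estimates of
$U_1(P),\ldots,U_h(P)$ sum to at most $(1+12\eta)h\delta$.
\end{enumerate}
Return the cheapest accepted placement.
\end{algorithm}

\begin{theorem}[Weighted reliable spanning]\label{thm:weighted}
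Consider a feasible instance of Problem~\ref{prob:main} with all
$p_e\ge p>0$, and let $0<\varepsilon\le1$.
Algorithm~\ref{alg:weighted} runs in time
$n^{O(1/\varepsilon^3)}\poly(\ell,1/\delta,1/\varepsilon)$. With
probability at least $3/4$ it returns $P$ with
\[
 w(P)\le(1+\varepsilon)\rho(p)\OPT,\qquad
 U(P)\le(1+\varepsilon)h\delta .
\]
\end{theorem}
\begin{proof}
Write $\rho=\rho(p)$ and $\Sigma(P)=\sum_jU_j(P)$, and suppose that
the estimates are accurate. The sum in Step~3 then differs from
$\Sigma(P)$ by at most $\frac\eta4(h\delta+\Sigma(P))$. It follows
that every accepted placement has
$U(P)\le\Sigma(P)\le(1+13\eta)h\delta$. It also follows that $P$ is
accepted whenever
\begin{equation}\label{eq:good}
 \Sigma(P)\le(1+\eta)(1+10\eta)h\delta .
\end{equation}

Let $X$ be optimal. Consider the iteration in which $H$ consists of
the $\min\{t,|X|\}$ most expensive elements of $X$ and
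$\OPT\le B\le(1+\eta)\OPT$. Such a budget is tried because
$w(H)\le\OPT\le n\,w(H)$. By~\eqref{eq:union}, the indicator vector of
$X$ can serve as $x^*$ in Lemma~\ref{lem:solve}, so a point $x$ is
returned.

For a drawn placement, $\widetilde P$ contains each $e$ independently
with probability $1-p_e^{x_e}$, taken over both the purchase and the
failures. Therefore $\Ex\,U_j(P)=U_j(x)\le(1+10\eta)\delta$. By
Markov's inequality,~\eqref{eq:good} holds with probability at least
$1-1/(1+\eta)\ge\eta/2$.

The expected cost is at most $\rho B$. If $B=0$, the cost is zero.
Otherwise, every element whose purchase is random costs at most
$w(H)/t\le B/t$, so the variance of $w(P)$ is at most $\rho B^2/t$.
Chebyshev's inequality gives
\[
 \Pr[w(P)>(1+\eta)\rho B]\le\frac1{t\eta^2\rho}\le\frac\eta4 .
\]
Thus each draw satisfies~\eqref{eq:good} and costs at most
$(1+\eta)^2\rho\,\OPT$ with probability at least $\eta/4$. The
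probability that no draw does so is at most $\exp(-3)$. Adding the
probability $1/10$ of an inaccurate estimate leaves a total below
$1/4$. The time bound follows from Lemma~\ref{lem:solve} and the
number of pairs $(H,B)$.
\end{proof}

\begin{corollary}[Reliable actuator placement]\label{cor:control}
Fix $\varepsilon>0$. On feasible instances with $\delta\le1/2$ and all
$p_e\ge p>0$, a placement of cost at most
$(1+\varepsilon)\rho(p)\OPT$ and unreliability at most
$2(1+\varepsilon)\delta$ can be found in randomized time
$\poly(n,\ell,1/\delta)$. The unreliability is at most
$(1+\varepsilon)\delta$ if $d=0$ or if every weak component of the
state graph is strongly connected.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:control} with
Theorem~\ref{thm:weighted}.
\end{proof}

\begin{corollary}[Reliable network design]\label{cor:network}
Fix $\varepsilon>0$. Let the edges of a multigraph have nonnegative
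costs and fail independently with probabilities at least $p>0$.
Suppose that some spanning subgraph of cost $C$ becomes disconnected
with probability at most a given $\delta\in(0,1/2]$. In randomized
polynomial time one can find a spanning subgraph of cost at most
$(1+\varepsilon)\rho(p)C$ that becomes disconnected with probability
at most $(1+\varepsilon)\delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:weighted} to the graphic matroid. The factor
$1/\delta$ in the time comes only from the estimates. Each of them
concerns the disconnection probability of the graph, possibly with one
edge contracted, under independent edge failures. Karger's
scheme~\cite{Karger}, which allows unequal failure probabilities,
approximates this quantity to relative error $\xi$ in time polynomial
in the input size and $1/\xi$.
\end{proof}

\section{A matching lower bound}\label{sec:hard}
Dinur and Steurer~\cite{DS}, strengthening Feige~\cite{Feige}, proved
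that for every $\alpha'>0$ it is NP-hard to approximate set cover on
$N$ elements within $(1-\alpha')\ln N$. We encode a set system so that
a reliable placement is a family of sets that still covers nearly
everything after random thinning. Thinning retains a fraction $1-p$ of
the family, which accounts for the denominator of $\rho(p)$.

\begin{theorem}[Optimality of the ratio]\label{thm:hard}
Fix a rational $p\in(0,1)$ and constants $\alpha\in(0,1)$ and $c\ge1$.
There is $\delta_0>0$ for which the following task is NP-hard under
polynomial-time Turing reductions. Given a feasible placement instance
with a strongly connected state graph, costs in $\{0,1\}$, all
$p_e=p$, and $\delta\in[\delta_0,1/2]$, find $P$ with
\[
 w(P)\le(1-\alpha)\rho(p)\OPT,\qquad U(P)\le c\delta .
\]
A randomized polynomial-time algorithm for this task would imply
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
\begin{proof}
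Choose an integer $L\ge2$ so large that, with $\Lambda=L\ln(1/p)$,
\begin{equation}\label{eq:L}
 p^L\le\tfrac12,\qquad \Lambda>\ln(4c),\qquad
 \frac{(1-\alpha)\Lambda+1}{\Lambda-\ln(4c)}\le1-\frac\alpha2 ,
\end{equation}
and put $\delta_0=2p^{2L+1}$. Take a set cover instance with $N_0$
elements and optimum $K$. We cover it in rounds. Let $\Omega$ be the
set of $N\ge1$ elements that are uncovered when a round begins. Let
$\mathcal T$ list $L$ copies of every input set that meets $\Omega$,
each restricted to $\Omega$.

\paragraph{The state graph.}
Let $m$ be the least integer with $Np^m\le p^L$, and put
$\theta=p^m$. Then $2\le m=O(1+\log N)$ and $p^{L+1}<N\theta\le p^L$.
Set $\delta=2N\theta p^L$, which lies in $[\delta_0,1/2]$. Create
states $a_{v,1},\ldots,a_{v,m}$ of cost zero for each $v\in\Omega$,
and states $b_T,z_T$ of cost one for each $T\in\mathcal T$. The arcs
are
\begin{align*}
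 a_{v,i}&\to a_{v,i'} &&(i<m,\ i'\le m),&
 a_{v,m}&\to b_T &&(\text{all }v,T),\\
 b_T&\to a_{v,i} &&(v\in T,\ i\le m),&
 b_T&\leftrightarrow z_T &&(\text{all }T).
\end{align*}
Every $T$ is nonempty and every $v$ lies in some $T$, so the graph is
strongly connected.

Given a set $Y$ of working inputs, call $v$ \emph{unserved} if $Y$
contains no $a_{v,i}$. We need two facts.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $v$ is unserved and $Y$ contains no $z_T$ with $v\in T$, then
$Y$ does not control the system. Indeed, the states $a_{v,i}$
$(i\le m)$ and $z_T$ $(T\ni v)$ all lie outside $Y$. Their
in-neighbors are $a_{v,i}$ $(i<m)$ and $b_T$ $(T\ni v)$, which are one
too few.
\item If no element is unserved, or if exactly one element $v$ is
unserved and $z_{T_0}\in Y$ for some $T_0\ni v$, then $Y$ controls the
system. Assign the in-neighbor $z_T$ to $b_T$, and assign $b_T$ to
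$z_T$ when $z_T\notin Y$. For each $v'$, the states $a_{v',i}$ outside
$Y$ receive distinct in-neighbors among
$a_{v',1},\ldots,a_{v',m-1}$, supplemented by $b_{T_0}$ if $v'$ is
unserved. Accessibility holds because $Y\ne\varnothing$.
\end{enumerate}

\paragraph{One round.}
Buy every $a_{v,i}$, and buy $z_T$ for all copies of the sets in an
optimal cover. Each element is then unserved independently with
probability $\theta$. By~(ii), the unreliability is at most
$N\theta p^L+(N\theta)^2\le\delta$. Thus the instance is feasible and
$\OPT\le LK$.

Now let $P$ solve the stated task. We may add all $a_{v,i}$ to $P$,
as this raises neither its cost nor its unreliability. Put
$\mathcal S=\{T:z_T\in P\}$, so that
$|\mathcal S|\le(1-\alpha)\rho(p)LK$. Let $\mu(v)$ count the members
of $\mathcal S$ containing $v$. The events that $v$ is the only
unserved element are disjoint, so~(i) gives
\[
 c\delta\ge U(P)\ge\sum_{v\in\Omega}\theta(1-\theta)^{N-1}p^{\mu(v)}
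 \ge\frac\theta2\sum_{v\in\Omega}p^{\mu(v)} .
\]
Hence
\begin{equation}\label{eq:thin}
 \sum_{v\in\Omega}p^{\mu(v)}\le4c\exp(-\Lambda)\,N<N .
\end{equation}
In particular $\mathcal S$ is nonempty. A uniformly random subfamily
of $q=\lceil(1-p)|\mathcal S|\rceil$ members misses $v$ with
probability at most $(1-q/|\mathcal S|)^{\mu(v)}\le p^{\mu(v)}$. The
method of conditional expectations therefore finds $q$ sets that leave
at most $4c\exp(-\Lambda)N$ elements uncovered. Since
$(1-p)\rho(p)L=\Lambda$, we have $q\le((1-\alpha)\Lambda+1)K$.

\paragraph{Iteration.}
Everything is covered after at most $1+\ln N_0/(\Lambda-\ln(4c))$
rounds. By~\eqref{eq:L}, the cover has at most
$(1-\alpha/2)K\ln N_0+O(K)$ sets. This is at most
$(1-\alpha/4)K\ln N_0$ once $N_0$ exceeds a constant, and smaller
instances can be solved exactly. NP-hardness follows from~\cite{DS}.
Given a randomized algorithm, repeat it in each round and keep the
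cheapest output that satisfies the checkable
condition~\eqref{eq:thin}.
\end{proof}

Corollary~\ref{cor:control} runs in polynomial time on these
instances. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the
approximation threshold is therefore exactly $\rho(p)$, for every
constant slack above one on strongly connected graphs and for every
constant slack above two on general digraphs.

\section{Unit costs and arbitrary failure probabilities}\label{sec:unit}
The ratio $\rho(p)$ grows without bound as the actuators become more
reliable. With unit costs we can afford $O(r)$ additional elements,
and this suffices to remove the loss. We round one binary digit at a
time, using slightly biased random signs. By~\eqref{eq:compare}, an
increase in unreliability reveals a cocircuit that has lost weight. We
repair it by rounding its most reliable elements upward. The main
point is that all repairs together touch few elements.

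\subsection{Exposed sets}
Let $S\subseteq E$ be linearly ordered. Call $Q\subseteq S$
\emph{exposed} for $M_j$ if no $e\in Q$ is spanned by the elements of
$S\setminus Q$ that precede it.

\begin{lemma}\label{lem:exposed}
Unions of exposed sets are exposed. If $D$ is a cocircuit of $M_j$ and
$\Pi$ is a prefix of $S$, then $D\cap\Pi$ is exposed. For every
$0<\gamma\le1$, the number of exposed sets is at most
$\exp(\gamma^3|S|+3r_j\ln(1/\gamma))$.
\end{lemma}
\begin{proof}
Enlarging $Q$ only shrinks $S\setminus Q$, which proves the first
claim. If $e\in D\cap\Pi$, the earlier elements outside $D\cap\Pi$ lie
in the hyperplane $E\setminus D$, so they do not span $e$.

For the count, let $I$ be the basis of $S\setminus Q$ chosen greedily
in the given order. Every element of $S\setminus Q$ belongs to $I$ or
is spanned by earlier elements of $I$. No element of an exposed set
$Q$ has either property. Thus $I$ determines $Q$, and the number of
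exposed sets is at most
\[
 \sum_{i\le r_j}\binom{|S|}{i}\le\gamma^{-3r_j}(1+\gamma^3)^{|S|}.
 \qedhere
\]
\end{proof}

\subsection{Rounding one digit}
\begin{lemma}\label{lem:digit}
Suppose that all $p_e$ are positive. Let $i\ge1$, $0<\gamma\le1/3$ and
$0<\kappa,\beta<1$, and let the coordinates of $x\in[0,1]^E$ be
multiples of $2^{-i}$. In time polynomial in the input size,
$1/\kappa$ and $\log(1/\beta)$, one can draw $x'\in[0,1]^E$ whose
coordinates are multiples of $2^{-(i-1)}$, such that
\[
 \Ex\,x'(E)\le(1+5h\gamma)\,x(E)
   +16\cdot2^{-i}\,r\gamma^{-2}\ln(1/\gamma).
\]
With probability at least $1-\beta$, also
$U_j(x')\le U_j(x)+\kappa$ for all $j$.
\end{lemma}
\begin{proof}
Let $S=\{e:2^ix_e\text{ is odd}\}$, ordered by nonincreasing
$\lambda_e$. Note that $|S|\le2^ix(E)$. Choose independent signs
$\chi_e\in\{-1,1\}$ of mean $\gamma$ for $e\in S$. For $Q\subseteq S$
define
\[
 x^Q_e=\begin{cases}
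 x_e+2^{-i},&e\in Q,\\
 x_e+2^{-i}\chi_e,&e\in S\setminus Q,\\
 x_e,&e\notin S.
 \end{cases}
\]
Its coordinates lie in $[0,1]$ and are multiples of $2^{-(i-1)}$.

\paragraph{Repair.}
Treat each $M_j$ separately, starting from $Q=\varnothing$. Draw a
batch of $\lceil(n\sigma/\kappa)\ln(h(n+1)/\beta)\rceil$ repair sets
$D$ as in~\eqref{eq:compare}, with $y_e=\lambda_ex_e$ and
$y'_e=\lambda_ex^Q_e$. If some sampled $D$ and some prefix $\Pi$ of
$S$ satisfy
\begin{equation}\label{eq:prefix}
 \chi\bigl((D\cap\Pi)\setminus Q\bigr)<0,
\end{equation}
replace $Q$ by $Q\cup(D\cap\Pi)$ and draw a new batch. Otherwise stop
and put $Q_j=Q$. The set grows at each replacement, so there are at
most $n+1$ batches. By Lemma~\ref{lem:exposed} and~\eqref{eq:prefix},
$Q_j$ is exposed for $M_j$ and $\chi(Q_j)\le0$. Return
$x'=x^{Q_1\cup\dots\cup Q_h}$.

\paragraph{Reliability.}
Suppose that $U_j(x^Q)>U_j(x)+\kappa$ when a batch is drawn. The
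random variable $y(D)-y'(D)$ is at most $n\sigma$, and
by~\eqref{eq:compare} its mean exceeds $\kappa$. It is therefore
positive with probability at least $\kappa/(n\sigma)$. Since
$y'\ge y$ outside $S\setminus Q$, a positive value implies
\[
 \sum_{e\in(D\cap S)\setminus Q}\lambda_e\chi_e<0 .
\]
The weights $\lambda_e$ are positive and nonincreasing along $S$, so
this sum is a nonnegative combination of the prefix sums
in~\eqref{eq:prefix}. One of those must be negative. The batch thus
ends the repair with probability at most $\beta/(h(n+1))$. A union
bound shows that, with probability at least $1-\beta$,
\[
 U_j(x')\le U_j(x^{Q_j})\le U_j(x)+\kappa\qquad\text{for all }j.
\]

\paragraph{Size.}
For a fixed $Q\subseteq S$, Hoeffding's inequality gives
$\Pr[\chi(Q)\le0]\le\exp(-\gamma^2|Q|/2)$. If $M_j$ has $\nu_j$
exposed sets, then $\Pr[|Q_j|\ge q]\le\min\{1,\nu_j\exp(-\gamma^2q/2)\}$
for every $q>0$. Integration and Lemma~\ref{lem:exposed} yield
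\[
 \Ex|Q_j|\le\frac{2(1+\ln\nu_j)}{\gamma^2}
 \le2\gamma|S|+8r_j\gamma^{-2}\ln(1/\gamma).
\]
Finally, $x'(E)\le x(E)+2^{-i}\bigl(\chi(S)+2\sum_j|Q_j|\bigr)$. Take
expectations, and use $\Ex\chi(S)=\gamma|S|$ and $2^{-i}|S|\le x(E)$.
\end{proof}

\subsection{Algorithm and guarantee}
\begin{theorem}[Unit-cost reliable spanning]\label{thm:unit}
Consider a feasible instance of Problem~\ref{prob:main} with unit
costs and arbitrary $p_e\in[0,1)$, and let
$0<\varepsilon,\zeta\le1$. In time
$\poly(n,\ell,1/\delta,1/\varepsilon,1/\zeta)$ one can find, with
probability at least $3/4$, a set $P$ with
\[
 |P|\le(1+\varepsilon)\OPT
   +O\bigl(r\varepsilon^{-2}\log(2/\varepsilon)\bigr),\qquad
 U(P)\le(1+\zeta)h\delta .
\]
For $\varepsilon=1$ this gives $|P|\le C\cdot\OPT$ with an absolute
constant $C$.
\end{theorem}
\begin{proof}
Put $\eta=\zeta/100$, and raise every $p_e$ that is below
$\eta\delta/n$ to this value. By coupling, the unreliability of each
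set does not decrease, and it increases by at most $\eta\delta$. An
optimum of the original instance now has unreliability at most
$\delta'=(1+\eta)\delta\le3/5$. Apply Lemma~\ref{lem:solve} with
$\delta'$, no fixed coordinates, and $B=1,\ldots,n$, until it returns
a point. With accurate estimates we obtain $x$ such that
$x(E)\le\OPT$ and $U_j(x)\le(1+10\eta)\delta'$ for all $j$.

Let $b=\lceil\log_2(2n)\rceil$. Round each coordinate up to a multiple
of $2^{-b}$, which adds at most one to $x(E)$. Apply
Lemma~\ref{lem:digit} for $i=b,\ldots,1$ with
\[
 \gamma_i=\frac{\varepsilon\,2^{-i/4}}{100h},\qquad
 \kappa=\frac{\eta\delta}{b}.
\]
The result is the indicator vector of a set $P$. If the reliability
conclusion of the lemma holds at every digit, then
\[
 U(P)\le\sum_jU_j(P)\le h\bigl((1+10\eta)\delta'+\eta\delta\bigr)
 \le(1+\zeta)h\delta ,
\]
and this remains true for the original probabilities.

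For the size, $\sum_{i\ge1}2^{-i/4}<5.3$ gives
$\prod_i(1+5h\gamma_i)\le\exp(0.27\varepsilon)\le1+\varepsilon/3$.
Moreover,
\[
 \sum_{i\ge1}2^{-i}\gamma_i^{-2}\ln(1/\gamma_i)
 =O\Bigl(\varepsilon^{-2}\sum_{i\ge1}2^{-i/2}
   \bigl(i+\log(2/\varepsilon)\bigr)\Bigr)
 =O\bigl(\varepsilon^{-2}\log(2/\varepsilon)\bigr).
\]
Hence
$\Ex|P|\le(1+\varepsilon/3)\OPT+O(r\varepsilon^{-2}\log(2/\varepsilon))$.
By Markov's inequality, $|P|\le(1+\varepsilon/2)\Ex|P|$ with
probability at least $\varepsilon/3$, and
$(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon$.

Repeat the rounding $\lceil9/\varepsilon\rceil$ times and return the
smallest set. Choose $\beta$ so that all applications of
Lemma~\ref{lem:digit} preserve reliability with probability at least
$19/20$. The total error probability is at most
$1/10+1/20+\exp(-3)<1/4$. For the last assertion, an optimum spans
each $M_j$, so $r\le2\,\OPT$.
\end{proof}

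By Proposition~\ref{prop:control}, the theorem applies to every state
digraph with $r\le d+s$ and $h\le2$. It applies with $h=1$ in the
special cases named there.

\section{Discussion and conclusion}\label{sec:conclusion}
In the coordinates $\ln(1/p_e)$, a reliability constraint on a matroid
is convex, and the gradient of the spanning probability is a
nonnegative combination of cocircuits. The first fact gives a
relaxation that can be solved from samples. Independent rounding of
that relaxation attains the approximation threshold $\rho(p)$. The
second fact lets a rounding procedure find and repair its own errors,
which removes the dependence on $p$ for unit costs.

All guarantees allow slack in $\delta$, and all but
Corollary~\ref{cor:network} take time polynomial in $1/\delta$. For
general digraphs the slack is $2(1+\varepsilon)$. The running example
shows that the joint constraint need not be convex, and we do not know
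whether ratio $(1+\varepsilon)\rho(p)$ is attainable there with slack
$1+\varepsilon$. The lower bound uses dual matching matroids, so a
better ratio may exist for graphic matroids. The best constant for
unit costs and the treatment of correlated failures also remain open.

\end{document}
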